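# Universality and the Limits of Size Generalization in Deep Distributed Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled distributed solvers are trained on small quadratic programs and deployed on much larger ones, but their statistical certificates hold only at the training size. This paper asks how large the certified problems must be for the certificate to extend to every size. We answer the question for DeepDistributedQP with open-loop local penalties, on unconstrained problems of condition number at most three. First, we prove that its penalty schedules are **universal**: on eight or more nodes they execute any five-register linear program in the local Hessians, at eight layers per instruction. We then find the exact exponent governing size transfer. For a deterministic schedule of depth $K$, a guarantee on problems with $O(K)$ variables extends to all sizes at a loss of $O(\sqrt K)$. **No computable size** reduces this loss to $K^{1/2-\varepsilon}$. For the Gaussian policies used in PAC-Bayes certificates, even this transfer fails. Such a policy can have expected relative error at most $\exp(-K^{1-\varepsilon})$ up to any computable size, and almost one on a larger, sparse network.

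## 1 Introduction

Deep unfolding turns a fixed number of iterations of an optimizer into a trainable network. Saravanos et al. (2025) applied it to DistributedQP, a consensus form of the Alternating Direction Method of Multipliers (ADMM) in which every node may use a new penalty at every iteration. The resulting architecture, DeepDistributedQP, comes with two kinds of evidence. In experiments, policies trained on small problems solve problems with tens of thousands of variables. In theory, a PAC-Bayes bound controls the expected relative error, called the *progress metric*, on the training distribution.

The theory says nothing about the large problems, and it is natural to try to close this gap. A network of depth $K$ performs only $O(K)$ vector operations per node, so beyond some dimension it should have nothing new to reveal. This suggests the question studied here:

> *Suppose the expected progress of a policy is certified on all problems with at most $n$ variables. How large must $n$ be for the certificate to hold at all sizes, and how much of it survives?*

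The answer depends on what a table of penalties can express. Penalties are usually viewed as step sizes. We show that local, iteration-varying penalties can also turn the dual variables into programmable memory.

**Contributions.** Our results are the following:

- First, we prove a **universality theorem**. Unmodified DistributedQP simulates register programs with constant overhead, uniformly in the dimension (Theorem 1).
- Then, we establish a **sharp square-root law** for deterministic schedules. Linear size suffices for transfer at a loss of $O(\sqrt K)$ (Theorem 2), and no computable size suffices for any smaller power of $K$ (Theorem 3).
- Finally, we show that **Gaussian policies admit no such law** (Theorem 4). The randomization introduced to obtain a PAC-Bayes bound can raise the loss from $\sqrt K$ to nearly exponential in $K$.

## 2 Related Work

This section places the results among guarantees for learned optimizers and credits the tools we use.

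**Guarantees for learned optimizers.** Sucker and Ochs (2023), Sambharya and Stellato (2024) and Saravanos et al. (2025) prove PAC-Bayes bounds for a fixed problem distribution. Lin et al. (2026) prove asymptotic convergence of ADMM with varying diagonal parameters, and Kuperman et al. (2026) design shared feedback policies for multi-agent problems. These works address different questions from the transfer of a finite-depth guarantee across sizes.

**Performance estimation.** The worst case of a fixed-step method over a function class is attained in a dimension linear in the number of steps (Drori and Teboulle, 2014; Taylor et al., 2017). Theorem 2 starts from this familiar reduction. Theorem 3 shows that the reduction cannot be made lossless once the error is averaged over the linear cost terms.

**Size generalization.** Yehudai et al. (2021) construct graph neural networks that fail on local patterns absent from training. Maehara and NT (2021) and Levin et al. (2025) obtain positive results from continuity in a limit space. The closest negative results are the uncomputability of length generalization bounds for transformers (Yang et al., 2026) and of the size of small models of bounded-degree graphs (Lyons et al., 2025). Our model is a classical convex solver whose only free parameters are its penalties, and we determine the approximation factor at which uncomputability begins.

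**Nonlocal games and expanders.** We use the strengthening by Bowen, Chapman and Vidick (2025) of MIP\* = RE (Ji et al., 2020). We also use the operator amplification theorem of Jeronimo et al. (2022), which extends work of Ta-Shma (2017). The level-set argument in Lemma 3 is a finite-dimensional form of an idea of Connes (1976). Computing with a few linear registers goes back to Ben-Or and Cleve (1992).

## 3 Unrolled Distributed Quadratic Programming

### 3.1 Problem Formulation

Fix the number of nodes $N$. Constants in $O(\cdot)$ may depend on $N$. We consider

$$\min_{w\in\mathbb R^n}\ \sum_{i=1}^N \tfrac12 w^\top Q_iw+q_i^\top w,\qquad I\preceq Q_i\preceq 3I. \tag{1}$$

Let $\mathcal Q_n$ be the set of such tuples $Q=(Q_1,\dots,Q_N)$, and let $q=(q_1,\dots,q_N)$. With $\bar Q=\sum_iQ_i$ and $g=\sum_iq_i$, the solution $w^*=-\bar Q^{-1}g$ satisfies

$$\frac{\|g\|}{3N}\le\|w^*\|\le\frac{\|g\|}{N}\le\frac{\|q\|}{\sqrt N}. \tag{2}$$

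Starting from $w^0=y_i^0=0$, the DistributedQP updates for (1) are

$$\begin{aligned}
x_i^{k+1}&=(Q_i+\mu_i^kI)^{-1}(\mu_i^kw^k-q_i-y_i^k),\\
w^{k+1}&=\alpha^k\,\frac{\sum_i\mu_i^kx_i^{k+1}}{\sum_i\mu_i^k}+(1-\alpha^k)w^k,\\
y_i^{k+1}&=y_i^k+\mu_i^k\big(\alpha^kx_i^{k+1}+(1-\alpha^k)w^k-w^{k+1}\big).
\end{aligned} \tag{3}$$

### 3.2 Policies and Expected Progress

A **schedule** $\theta$ of depth $K$ lists penalties $\mu_i^k>0$ and relaxations $\alpha^k\in[1,2)$ for $k<K$. A **Gaussian policy** draws a schedule through

$$\mu_i^k=\mathrm{SoftPlus}(\bar\mu_i^k),\qquad \alpha^k=1+\mathrm{Sigmoid}(\bar\alpha^k),$$

where the barred parameters are independent Gaussians with positive variances. These are the deterministic and stochastic open-loop local policies of DeepDistributedQP. Both can be run at any dimension $n$.

Since $w^0=0$, the progress metric is

$$\ell=\min\left\{\frac{\|w^K-w^*\|}{\|w^*\|},\,1\right\},$$

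and $\ell=1$ means no progress. Let the $q_i$ be independent standard Gaussian vectors, as in the random problems of Saravanos et al. For a policy $\mathcal P$ of either kind, define

$$R(\mathcal P,Q)=\mathbb E_{\theta\sim\mathcal P}\,\mathbb E_q\,\ell,\qquad R_n(\mathcal P)=\max_{n'\le n}\ \sup_{Q\in\mathcal Q_{n'}}R(\mathcal P,Q),\qquad R_\infty=\sup_nR_n.$$

A bound on $R_n$ is a strong certificate. It covers every distribution of Hessians, independent of $q$, with at most $n$ variables.

## 4 The Expressive Power of Local Penalties

**Register programs.** Put $B_i=(I+Q_i)^{-1}$. A *program* acts on five vector variables. The first is initialized to $g$, the gradient at $w^0$, and the others to zero. For distinct variables $a,b$ and nodes $i\ne j$, the instructions are

$$a\leftarrow0,\qquad b\leftarrow b\pm a,\qquad a\leftarrow a/2,\qquad a\leftarrow B_ia,\qquad a\leftarrow Q_jQ_i^{-1}a.$$

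A *randomized* program may also use a *coin*, which performs $(a,b)\leftarrow(0,a+b)$ with probability $1/2$ and otherwise does nothing. The *output* is $-Q_1^{-1}a$ for a designated variable $a$.

**Theorem 1 (Universality of DistributedQP).** *Let $N\ge8$. From a program with $L$ instructions and a rational $\eta\in(0,1)$, one can compute a schedule of depth $K\le8L+N+2$ such that*

$$\|w^K-\text{output}\|\le\eta\|q\|\qquad\text{for all } n,\ Q\in\mathcal Q_n,\ q. \tag{4}$$

*The schedule has $\alpha^k=1$ and penalties in $\{\delta^2,\delta,1,\delta^{-1},\delta^{-2}\}$, where $\delta=\eta\,2^{-O(K)}$.*

*From a randomized program one can compute a Gaussian policy with the same depth bound. The coins are the signs of some of its parameters, and (4) holds with probability at least $1-\eta$.*

**Why penalties can compute.** A node with a tiny penalty leaves its dual variable almost unchanged, so it stores a vector. If all penalties are tiny, the largest one decides which stored vector is read into $w$. If two penalties are huge, the larger holds $w$ fixed while the other node writes to its memory. The proof is given in Appendix A.

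**Realizable preconditioners.** Let $\mathcal A$ be the ring of expressions generated by $1/2$, the $B_i$ and the $Q_jQ_i^{-1}$. For fixed $p\in\mathcal A$, the operation $b\leftarrow b+pa$ takes a fixed number of instructions and one scratch variable: for each monomial, copy $a$, multiply, and add or subtract. Hence $a\leftarrow pa$ needs two scratch variables.

By the Weierstrass theorem, $Q_i=B_i^{-1}-I$ is a uniform limit of elements of $\mathcal A$. So for **every** real noncommutative polynomial $p$, some schedule makes $w^K$ approximate $-p(Q_1,\dots,Q_N)g$ in the sense of (4).

## 5 Size Generalization Bounds

### 5.1 Deterministic Schedules

We begin with the part of a certificate that always survives.

**Theorem 2 (Transfer from linear size).** *For every schedule $\theta$ of depth $K$, and $n_0=N(K+1)+1$,*

$$R_\infty(\theta)\le7N\sqrt{n_0}\;R_{n_0}(\theta).$$

The proof is in Appendix B. One might hope to remove the factor $\sqrt K$ by certifying problems of size $K^{10}$ or $2^{2^K}$. This is impossible.

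In the next two theorems, $N\ge8$ and $\varepsilon\in(0,1/2)$. The certified size $\varphi$ is any total computable function of the policy, whose parameters, or means and variances, are rational.

**Theorem 3 (The square-root loss is optimal).** *There are schedules $\theta$ of arbitrarily large depth $K$ with*

$$R_{\varphi(\theta)}(\theta)\le K^{-1/2+\varepsilon}\qquad\text{and}\qquad R_\infty(\theta)=1.$$

*Moreover, no algorithm distinguishes schedules with $R_\infty\le K^{-1/2+\varepsilon}$ from schedules with $R_\infty=1$.*

Thus an inequality $R_\infty\le CK^\beta R_{\varphi}$ holds for all schedules, with some constant $C$ and some computable $\varphi$, **if and only if $\beta\ge1/2$**.

### 5.2 Stochastic Policies

Theorem 2 applies to each schedule drawn from a stochastic policy. However, the small problem that exposes a bad schedule may depend on the draw, while one large problem may defeat almost all draws.

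**Theorem 4 (Failure of transfer for Gaussian policies).** *There are Gaussian policies $\mathcal P$ of arbitrarily large depth $K$ with*

$$R_{\varphi(\mathcal P)}(\mathcal P)\le\exp(-K^{1-\varepsilon})\qquad\text{and}\qquad R_\infty(\mathcal P)\ge1-\exp(-K^{1-\varepsilon}).$$

Take this $\mathcal P$ as both prior and posterior. The Kullback–Leibler term vanishes, and the PAC-Bayes bound of Saravanos et al. tends to the true expected progress as the sample sizes grow. The certificate is then valid and nearly zero on every distribution covered by $R_{\varphi(\mathcal P)}$, although the solver makes almost no progress on a larger problem. Theorems 3 and 4 are proved in Appendix C.

### 5.3 Discussion

**Do the lower bounds cover growing networks?** Yes. Consider a network whose nodes have $N$ types, where each variable belongs to exactly one node of each type and nodes of one type share their penalties. Merging each type into one node gives (1) with block-diagonal Hessians and the same iterates. The hard instances in our proof have blocks of size at most two. They are therefore networks of nodes with one or two variables, whose Hessians are $1$, $3$ or $\left(\begin{smallmatrix}2&\pm1\\ \pm1&2\end{smallmatrix}\right)$.

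**Limitations.** Theorems 3 and 4 rule out guarantees that hold for all policies. They do not claim that gradient training finds the bad ones. The constructions use a wide range of penalties and at least eight node types. Theorem 2 does not cover feedback policies or inequality constraints.

## 6 Conclusion and Future Work

We showed that local penalty schedules make DistributedQP programmable, and used this to determine how its expected progress transfers across sizes. The optimal loss has exponent $1/2$ in the depth for deterministic schedules, and can be nearly exponential for Gaussian policies. Stronger guarantees must therefore restrict the policies or the problems further. It remains open whether it suffices to bound the penalties, or to share one penalty among all nodes.

## Appendix A. Proof of Universality

**A layer in register form.** Define

$$r_i=q_i+y_i,\qquad e_i=Q_iw+r_i,\qquad\omega_i=\frac{\mu_i}{\sum_l\mu_l},\qquad D_i=\mu_i(Q_i+\mu_iI)^{-1}.$$

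The first update in (3) gives $x_i-w=-Q_i^{-1}(I-D_i)e_i$ and $\mu_i(x_i-w)=-D_ie_i$. The other two become

$$w^+=w-\alpha\sum_l\omega_lQ_l^{-1}(I-D_l)e_l,\qquad r_i^+=r_i-\alpha D_ie_i+\alpha\omega_i\sum_lD_le_l. \tag{5}$$

This is a linear map of the state $(w,r)$, which starts at $(0,q)$. For $\alpha\in[1,2]$, $\omega$ in the simplex and $\|D_l\|\le1$, its norm and its Lipschitz constant in $(\alpha,\omega,D)$ are at most a constant $C\ge1$ depending only on $N$. Also $\|D_i\|\le\mu_i$ and $\|I-D_i\|\le3/\mu_i$.

**Three ideal layers.** Take $\alpha=1$. Each of the following layers is within $O(\delta)$ in operator norm of the stated ideal map, uniformly in $n$ and $Q$. Components not listed are unchanged.

| Layer | Penalties | Ideal map |
|---|---|---|
| Load$(J)$ | $\delta$ on $J$, $\delta^2$ elsewhere | $w\leftarrow-\frac1{\lvert J\rvert}\sum_{l\in J}Q_l^{-1}r_l$ |
| Write$(i,j)$ | $\mu_i=\delta^{-1}$, $\mu_j=\delta^{-2}$, $\delta$ elsewhere | $(r_i,r_j)\leftarrow(-Q_iw,\ r_j+e_i)$ |
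| Split$(i,j)$ | $\mu_i=1$, $\mu_j=\delta^{-2}$, $\delta$ elsewhere | $(r_i,r_j)\leftarrow(r_i-B_ie_i,\ r_j+B_ie_i)$ |

To verify the table, substitute the limiting parameters in (5). For Load, all $D_l=0$ and $\omega$ is uniform on $J$. For Write and Split, $\omega_j=1$, $D_j=I$, the matrix $D_i$ is $I$ or $B_i$ respectively, and the other $D_l$ vanish.

**Memory layout.** Between instructions we keep $w=0$. Five nodes hold the variables in their registers $r_i$. One node $d$ is a dump with arbitrary content. The remaining $N-6\ge2$ nodes are *blank*, with register zero. The $N-1$ layers Write$(l,1)$, $l\ne1$, establish this layout with $r_1=g$ and all other registers zero.

When $w=0$ and $j$ is blank, Write$(i,j)$ moves the content of $i$ to $j$ and leaves $i$ blank. So one layer makes a prescribed node blank, and two layers bring a variable to a prescribed node.

**Simulating the instructions.** Let $a$ be at node $i$ and $b$ at node $l$, and let $j,z$ be distinct blank nodes. When an instruction prescribes $i$, or $i$ and $j$, at most three layers arrange this.

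- $a\leftarrow0$: Write$(i,d)$.
- $a\leftarrow a/2$: Load$(\{i,z\})$, Write$(i,d)$, Load$(z)$.
- $a\leftarrow B_ia$: Split$(i,j)$, Write$(i,d)$. The variable is now at $j$.
- $a\leftarrow Q_jQ_i^{-1}a$: Load$(i)$, Write$(j,d)$, Load$(z)$, Write$(i,d)$. The variable is now at $j$.
- $b\leftarrow b+a$ takes eight layers:
  1. Load$(i)$, Write$(j,d)$, Load$(z)$ save $Q_jQ_i^{-1}a$ at $j$ and reset $w$.
  2. Write$(i,l)$ adds $a$ to $b$ and clears $i$.
  3. Load$(j)$ sets $w=-Q_i^{-1}a$. Then Write$(i,d)$ restores $r_i=a$ and subtracts $a$ from the dump.
  4. Load$(z)$, Write$(j,d)$ reset $w$ and clear $j$.
- $b\leftarrow b-a$: exchange $l$ and $d$ in steps 2 and 3.

Finally, bring the designated variable to node 1 and apply Load$(1)$. The ideal layers produce the output exactly, and $K\le8L+N+2$. Telescoping the product of the layers bounds the actual error by $O(KC^K\delta)\|q\|$. Choosing $\delta=\eta2^{-O(K)}$ gives (4).

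**Coins.** For a coin, use Write$(i,l)$ with $\bar\mu_i=Z/\delta$, where $Z\sim\mathcal N(0,1)$. With probability $1-O(\sqrt\delta)$ we have $\sqrt\delta\le|Z|\le1/\sqrt\delta$. On this event:

- If $Z>0$, then $\delta^{-1/2}\le\mu_i\le\delta^{-3/2}+1$, and the layer is within $O(\sqrt\delta)$ of the ideal Write$(i,l)$.
- If $Z<0$, then $\mu_i\le\sqrt\delta$, and by (5) the layer is within $O(\sqrt\delta)$ of the identity.

Give every other parameter a rational mean and a small positive rational variance. Choose them so that, with probability at least $1-\delta$ each, a penalty is within a factor $1\pm\delta$ of its intended value and a relaxation is at most $1+\delta$. The error is then $O(KC^K\sqrt\delta)\|q\|$ outside an event of probability $O(K\sqrt\delta)$. A small enough $\delta$ completes the proof. ∎

## Appendix B. Proof of Transfer from Linear Size

Write $w^K-w^*=E(Q)q$. Let $\Gamma$ be the supremum of $\|E(Q)\|$ over all dimensions and all $Q$. It is finite by (5).

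**Dimension $n_0$ suffices for $\Gamma$.** Given $Q$ and $q\neq0$, let the columns of $V$ be an orthonormal basis of the span of $w^*$, the $q_i$ and the $x_i^k$ for $1\le k\le K$. This span has dimension at most $n_0$ and contains all $w^k$ and $y_i^k$.

Multiply the equations $(Q_i+\mu_i^kI)x_i^{k+1}=\mu_i^kw^k-q_i-y_i^k$ and $\bar Qw^*=-g$ by $V^\top$. It follows that the admissible problem $(V^\top Q_iV,V^\top q_i)$ has iterates $V^\top w^k$ and solution $V^\top w^*$. Both $\|q\|$ and $\|w^K-w^*\|$ are preserved.

**Upper bound at every size.** The variables $\|g\|^2/N$ and $\|q\|^2-\|g\|^2/N$ are independent and chi-squared, with $n$ and $(N-1)n$ degrees of freedom. For $n\ge3$,

$$\mathbb E\frac{\|q\|^2}{\|g\|^2}=\frac1N\left(1+\frac{(N-1)n}{n-2}\right)\le3. \tag{6}$$

Together with (2), this gives

$$R(\theta,Q)\le\min\{1,3\sqrt3N\Gamma\}\le3\sqrt{3N}\,\min\{1,\sqrt N\Gamma\}.$$

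Dimensions $n\le2$ are already included in $R_{n_0}$.

**Lower bound at small size.** Let $n\le n_0$, and let $u$ be a top right singular vector of $E(Q)$. By (2),

$$\ell\ge\min\{1,\sqrt N\|E(Q)\|\}\,\frac{|u^\top q|}{\|q\|}.$$

The direction and length of $q$ are independent, so the last factor has mean $\mathbb E|u^\top q|/\mathbb E\|q\|\ge\sqrt{2/(\pi Nn_0)}$. Taking the supremum over $Q$ yields

$$R_{n_0}\ge\sqrt{2/(\pi Nn_0)}\,\min\{1,\sqrt N\Gamma\}.$$

Theorem 2 follows because $3\sqrt{3\pi/2}<7$. ∎

## Appendix C. Proof of the Lower Bounds

### C.1 Sketch of Proof

From a Turing machine $M$ we construct a policy in three steps:

- We encode a strategy for a game in three Hessians, and build an operator that has a spectral gap unless $M$ halts.
- We amplify this gap into a filter $F(Q)$. If $M$ never halts, $F$ is small on average in every dimension. If $M$ halts, $F$ is large on some instance.
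- We program DistributedQP to solve (1) and then add an error proportional to $Q_1^{-1}Fg$.

### C.2 Necessary Lemmas

A *game* consists of a finite set of questions $\mathsf x$, answer lengths $\Lambda_{\mathsf x}$, a rational distribution $\pi$ on pairs of questions, and a set of rejected quadruples $(\mathsf x,\mathsf y,\xi,\zeta)$, where the answers $\xi,\zeta$ are bit strings of the prescribed lengths.

A *strategy* consists of Hermitian involutions $G_{\mathsf x,j}$, $j\le\Lambda_{\mathsf x}$, of a common finite size, which commute for each fixed $\mathsf x$. With $\tau$ the normalized trace, its *loss* is

$$\sum_{\text{rejected}}\pi(\mathsf x,\mathsf y)\,\tau(P^{\mathsf x}_\xi P^{\mathsf y}_\zeta),\qquad P^{\mathsf x}_\xi=\prod_j\frac{I+(-1)^{\xi_j}G_{\mathsf x,j}}2.$$

The first two lemmas are quoted from the literature.

**Lemma 1 (Bowen, Chapman and Vidick, 2025, Theorem 1.1).** *From a Turing machine $M$ one can compute a game with the following properties. If $M$ halts, some strategy consisting of signed permutation matrices has loss zero. Otherwise every strategy has loss at least $1/2$.*

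**Lemma 2 (Jeronimo et al., 2022, Theorem 1.10 and Section 1.5).** *Given a finite set $S$ and $\lambda\in(0,1/2)$, one can compute a collection $W$ of words of length $t$ over $S$ with the following property. For matrices $(\phi_s)_{s\in S}$ of any size with $\|\phi_s\|\le1$ and $\|\mathbb E_{s\in S}\phi_s\|\le1/2$,*

$$\big\|\mathbb E_{(s_1,\dots,s_t)\in W}\ \phi_{s_1}\cdots\phi_{s_t}\big\|\le\lambda.$$

*For fixed $S$, as $\lambda\to0$, we have $|W|\le\lambda^{-2-o(1)}$ and $t=O(\log(1/\lambda))$.*

Relabel the symbols of the game as $G_0,\dots,G_{m-1}$. Let $\mathcal T$ be the following set of noncommutative polynomials:

- $G_j^2-I$ for every $j$;
- $G_jG_l-G_lG_j$ for symbols belonging to the same question;
- $P^{\mathsf x}_\xi P^{\mathsf y}_\zeta$, with factors in a fixed order, for each rejected quadruple with $\pi(\mathsf x,\mathsf y)>0$.

Orthogonal projections satisfy $\operatorname{tr}(PP')=\|PP'\|_F^2$, so all of $\mathcal T$ vanishes on a strategy of loss zero.

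Now let the $G_j$ be arbitrary real symmetric contractions. Each $p\in\mathcal T$ has norm at most 2. Fix a power $\kappa$ of $1/2$ with $4\kappa|\mathcal T|\le1$, and set

$$f_s=G_s\quad(s<m),\qquad f_m=I-\kappa\sum_{p\in\mathcal T}p(G)^\top p(G).$$

Then $0\preceq f_m\preceq I$. With the probabilities $\nu_s=2^{-s-1}$ for $s<m$ and $\nu_m=2^{-m}$, define

$$\Phi(Y)=\sum_{s=0}^m\nu_s\,f_sYf_s.$$

This operator is self-adjoint on the symmetric matrices with the Frobenius inner product.

**Lemma 3 (Dimension-free gap).** *From $M$ one can compute a rational $\gamma\in(0,1)$ such that, if $M$ does not halt, then $\|\Phi\|\le1-\gamma$ for all symmetric contractions $G_j$ of every size.*

*Proof.* Suppose $\|\Phi\|>1-\gamma$. We construct a strategy of small loss. All constants in $O(\cdot)$ below are computable from the game.

*Finding an almost invariant subspace.* Choose a symmetric $Y$ with $\|Y\|_F=1$ and $|\langle Y,\Phi(Y)\rangle|>1-\gamma$. Work in an eigenbasis of $Y$. Let $z_i$ be the absolute values of its eigenvalues, and put $A_{il}=\sum_s\nu_s(f_s)_{il}^2$. The matrix $A$ is symmetric and nonnegative with row sums at most one, and $\sum_{i,l}A_{il}z_iz_l>1-\gamma$.

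Let $\Sigma=\sum_{i,l}A_{il}\min(z_i^2,z_l^2)$. The same sum with $\max$ is at most $2-\Sigma$. Cauchy–Schwarz gives $(1-\gamma)^2\le\Sigma(2-\Sigma)$, so $\Sigma\ge1-\sqrt{2\gamma}$.

The sets $J_t=\{i:z_i^2>t\}$ satisfy

$$\int_0^\infty|J_t|\,dt=1,\qquad\int_0^\infty\sum_{i,l\in J_t}A_{il}\,dt=\Sigma.$$

Hence some nonempty $J$ has $\sum_{i,l\in J}A_{il}\ge(1-\sqrt{2\gamma})|J|$. Let $V$ be the inclusion of $\mathbb R^J$, and write $\|\cdot\|_2=\|\cdot\|_F/\sqrt{|J|}$. Since $\|V^\top f_sV\|_2\le1$ and $\nu_s\ge2^{-m}$, we obtain

$$\|V^\top f_sV\|_2^2\ge1-\beta^2\quad\text{for all }s,\qquad\text{where }\beta^2=2^m\sqrt{2\gamma}. \tag{7}$$

*Compressing.* Put $\tilde G_j=V^\top G_jV$. By Pythagoras and (7), $\|G_jV-V\tilde G_j\|_2\le\beta$. Telescoping each monomial gives $\|p(G)V-Vp(\tilde G)\|_2=O(\beta)$ for $p\in\mathcal T$. Moreover,

$$\kappa\sum_{p\in\mathcal T}\|p(G)V\|_2^2=1-\tau(V^\top f_mV)\le1-\|V^\top f_mV\|_2^2\le\beta^2.$$

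Thus $\|p(\tilde G)\|_2=O(\beta)$ for every $p\in\mathcal T$.

*Rounding.* Treat the symbols of each question in order. Suppose the earlier $\tilde G_l$ have been replaced by commuting symmetric involutions $U_l$ with $\|U_l-\tilde G_l\|_2=O(\beta)$.

The maps $Y\mapsto(Y+U_lYU_l)/2$ are commuting orthogonal projections. Each moves $\tilde G_j$ by $\frac12\|U_l\tilde G_j-\tilde G_jU_l\|_2=O(\beta)$. Applying all of them to $\tilde G_j$ gives a symmetric contraction $Y_j$ that commutes with the $U_l$ and lies within $O(\beta)$ of $\tilde G_j$.

Set $U_j=\operatorname{sign}(Y_j)$, with $\operatorname{sign}(0)=1$. This involution commutes with the $U_l$. Since $|z-\operatorname{sign}z|\le1-z^2$ on $[-1,1]$,

$$\|U_j-Y_j\|_2\le\|I-Y_j^2\|_2=O(\beta).$$

The $U_j$ form a strategy with $\|p(U)\|_2=O(\beta)$ for all $p\in\mathcal T$, so its loss is $O(\beta^2)$. Choose $\gamma$ so that this bound is below $1/2$. By Lemma 1, $M$ halts. ∎

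We now express the $G_j$ through the Hessians:

$$X_i=8B_i-3I\quad(i=1,2,3),\qquad G_j=(X_1X_2)^jX_3(X_2X_1)^j. \tag{8}$$

Since $I/4\preceq B_i\preceq I/2$, these are symmetric contractions for every $Q\in\mathcal Q_n$. Each $f_s$ is now an element of $\mathcal A$, and $\Phi=\Phi_Q$ depends on $Q$.

**Lemma 4 (Sparse hard instances).** *If $M$ halts, then for arbitrarily large $n'$ there is $Q\in\mathcal Q_{mn'}$ with the following properties. Every $f_s$ preserves the decomposition $\mathbb R^{mn'}=\bigoplus_{l\in\mathbb Z_m}\mathbb R^{n'}$ and is orthogonal on summand $0$. Each $Q_i$, after its own permutation of coordinates, is block-diagonal with the blocks listed in Section 5.3.*

*Proof.* Take a signed permutation strategy $\hat G_0,\dots,\hat G_{m-1}$ of loss zero. Direct sums make its size $n'$ arbitrarily large. Let $X_1$ send summand $l$ identically to summand $-l$, let $X_2$ send it to summand $1-l$, and let $X_3=\bigoplus_l\hat G_l$. These are symmetric signed permutation matrices.

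Set $Q_i=2I-X_i$ for $i\le3$, and $Q_i=I$ otherwise. The blocks are as claimed. Checking the eigenvalues $\pm1$ of $X_i$ shows that $8B_i-3I=X_i$.

The product $X_2X_1$ shifts $l$ to $l+1$, so $G_j$ acts on summand $l$ as $\hat G_{l+j}$. On summand $0$, all of $\mathcal T$ vanishes. There $f_m=I$, and $f_s=\hat G_s$ for $s<m$. ∎

### C.3 Proof of Theorems 3 and 4

We may take $\varepsilon$ rational. Fix $M$ and a power $\lambda\le1/16$ of $1/2$. Constants in $O_M(\cdot)$ do not depend on $\lambda$, $n$ or $Q$. For a word $\sigma=(s_1,\dots,s_t)$, write $f_\sigma=f_{s_1}\cdots f_{s_t}$.

**The deterministic filter.** Choose $t_0$ with $(1-\gamma)^{t_0}\le1/2$. Since $\nu$ is dyadic, $\Phi_Q^{t_0}$ is a uniform average of the contractions $Y\mapsto f_\sigma Yf_\sigma^\top$ over a finite list $S$ of words, independent of $Q$. Apply Lemma 2 to $S$ with accuracy $\lambda/2$, read the elements of $W$ as words in $\{0,\dots,m\}$, and set

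$$F=2^{-\lfloor\log_2|W|\rfloor}\sum_{\sigma\in W}f_\sigma f_\sigma^\top.$$

Up to a factor in $[1,2)$, this is the image of $I$ under the amplified operator.

**The random filter.** Choose the least $t$ with $(1-\gamma)^t\le\lambda^2$. Let $F=f_\sigma$, where $\sigma$ has $t$ independent letters of law $\nu$. Then $\mathbb E\|F\|_F^2=\langle I,\Phi_Q^t(I)\rangle$.

Since $\|I\|_F^2=n$, both filters satisfy

$$\|\Phi_Q\|\le1-\gamma\quad\Longrightarrow\quad\mathbb E\|F\|_F^2\le\lambda^2n. \tag{9}$$

On the instances of Lemma 4, with $g^{(0)}$ the component of $g$ in summand $0$, both satisfy

$$\|Fg\|\ge\|g^{(0)}\|. \tag{10}$$

**The program.** Name the five variables $g,u,a,b,c$. The first is never changed. We begin by computing $u=mFg$, using the operations of Section 4.

In the deterministic case, for each $\sigma\in W$ we copy $g$ to $a$, apply the factors of $f_\sigma f_\sigma^\top$ using $b,c$ as scratch, and add $a$ to $u$. We then halve $u$ the required number of times and multiply it by $m$. This takes $O_M(\lambda^{-2-\varepsilon})$ instructions.

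In the random case, start from $a=g$ and apply each random factor as follows, with $c$ as scratch:

1. Clear $u$ and $b$.
2. For $s=0,\dots,m-1$, apply the coin to $(a,b)$, add $f_sb$ to $u$, and clear $b$.
3. Add $f_ma$ to $u$ and copy $u$ to $a$.

Only the first successful coin moves a nonzero vector, so this applies $f_s$ with probability $\nu_s$. After $t$ factors, multiply $u$ by $m$. This takes $O_M(\log(1/\lambda))$ instructions.

Next we solve (1). Let $h\in[1/(6N),1/(3N)]$ be a power of $1/2$. Starting from $a=0$, repeat

$$a\leftarrow(I-h\bar QQ_1^{-1})a+hg.$$

The vector $v=Q_1^{-1}a$ follows $v\leftarrow v-hQ_1^{-1}(\bar Qv-g)$. The matrix $Q_1^{-1}\bar Q$ is self-adjoint in the $Q_1$ inner product, with spectrum in $[1,3N]$. Hence $\Theta(\log(1/\lambda))$ repetitions give $\|v+w^*\|\le\lambda\|w^*\|$.

Finally, add $u$ to $a$ and designate $a$. The output is $-v-mQ_1^{-1}Fg$. Apply Theorem 1 with $\eta=\lambda^2$, and call the resulting policy $\mathcal P_M$. It satisfies

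$$\|w^K-w^*+mQ_1^{-1}Fg\|\le\lambda\|w^*\|+\lambda^2\|q\|, \tag{11}$$

surely in the deterministic case, and with probability at least $1-\lambda^2$ in the Gaussian case.

**Instances with a gap.** Suppose $\|\Phi_Q\|\le1-\gamma$. By rotational invariance of $g$ and (9),

$$\mathbb E\frac{\|Fg\|^2}{\|g\|^2}=\frac{\mathbb E\|F\|_F^2}{n}\le\lambda^2.$$

Whenever (11) holds, (2) and $\min\{1,z\}\le\sqrt z$ give

$$\ell\le3Nm\frac{\|Fg\|}{\|g\|}+\lambda+\lambda\left(\frac{3N\|q\|}{\|g\|}\right)^{1/2}.$$

The mean of $(\|q\|/\|g\|)^{1/2}$ is bounded uniformly in $n$. For $n\ge3$ this follows from (6). For $n\le2$ it follows from the independence noted before (6) and from $\mathbb E\|g\|^{-1/2}<\infty$. So for a constant $C'\ge1$ depending only on $N$,

$$\|\Phi_Q\|\le1-\gamma\quad\Longrightarrow\quad R(\mathcal P_M,Q)\le C'm\lambda. \tag{12}$$

**Halting machines.** Use the instances of Lemma 4 and let $n'\to\infty$. In probability, $\|g^{(0)}\|/\|g\|\to m^{-1/2}$ and $\|q\|/\|g\|\to1$. Whenever (11) holds, (10) gives

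$$\|w^K-w^*\|\ge\left(\frac{\sqrt m}{3}-\lambda-\lambda^2-o(1)\right)\|g\|.$$

With probability tending to one, the right side exceeds $\|g\|/8\ge\|w^*\|$, and then $\ell=1$. Hence $R_\infty(\mathcal P_M)=1$ in the deterministic case, and $R_\infty(\mathcal P_M)\ge1-\lambda^2$ in the Gaussian case.

**Choosing $\lambda$.** In the deterministic case, put $\psi(K)=K^{-1/2+\varepsilon}$. Here $K=O_M(\lambda^{-2-\varepsilon})$ and $(2+\varepsilon)(1/2-\varepsilon)<1$. In the Gaussian case, put $\psi(K)=\exp(-K^{1-\varepsilon})$. Here $K=O_M(\log(1/\lambda))$.

In both cases $\lambda/\psi(K)\to0$ and $K\to\infty$ as $\lambda\to0$. A search therefore finds $\lambda$ with $C'm\lambda<\psi(K)$ and with $K$ above any prescribed value. The map $M\mapsto\mathcal P_M$ is now computable, and $\lambda^2<\psi(K)$.

If $M$ does not halt, Lemma 3 and (12) give $R_\infty(\mathcal P_M)\le\psi(K)$. Together with the halting case, this proves the undecidability statement in Theorem 3.

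**No computable size suffices.** Consider the statement

$$\|\Phi_Q\|\le1-\gamma\quad\text{for all }n\le\varphi(\mathcal P_M)\text{ and all }Q\in\mathcal Q_n. \tag{13}$$

It is a first-order sentence over the reals, with rational coefficients, that can be computed from $M$. By Tarski's theorem its truth is decidable. By Lemma 3 it is true whenever $M$ does not halt. If it were false for every halting machine, it would decide the halting problem.

So (13) holds for some halting machine $M$. For this machine, (12) gives $R_{\varphi(\mathcal P_M)}(\mathcal P_M)\le\psi(K)$. At the same time, $R_\infty(\mathcal P_M)=1$ for the deterministic construction and $R_\infty(\mathcal P_M)\ge1-\psi(K)$ for the Gaussian one. This proves Theorems 3 and 4. ∎
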